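\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{DEF}{Definition}[section]
\newtheorem{TM}[DEF]{Theorem}
\newtheorem{PROP}[DEF]{Proposition}
\newtheorem{LM}[DEF]{Lemma}
\newtheorem{COR}[DEF]{Corollary}
\newtheorem{REM}[DEF]{Remark}
\newtheorem{QUE}[DEF]{Question}
\numberwithin{equation}{section}

\title[Splitting versus merging in voting]{On the trade-off between splitting and merging in voting with greedy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In voting with greedy sampling, nodes are drawn with replacement until $k$ distinct ones have appeared. A voting scheme $(f,g)$ draws a node of weight $m$ with probability proportional to $f(m)$ and counts each of its draws $g(m)$ times. Gutierrez, M\"uller and \v{S}ebek showed that under the scheme $(id,1)$ a node can gain voting power by splitting.

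We determine how far this gain can be reduced by choosing other positive functions $f$ and $g$, which may depend on $k$. Let $C/k\le\delta\le c$, for suitable absolute constants. Among the schemes under which merging never gains more than $\delta$, the smallest worst-case gain from splitting has order $1/(k^2\delta\log(k\delta))$. If $f$ must be the identity on $(0,1/2]$, the order is $1/(k\log(k\delta))$. For large $k$, every scheme is unfair by at least $c/k$, and every scheme that is robust to splitting rewards some merger by at least $c$.
\end{abstract}

\keywords{fairness, consensus protocol, voting scheme, greedy sampling, Sybil attack, lower bound}
\maketitle

\section{Introduction}

The subject of this article is how fair a voting scheme with greedy sampling can be. In protocols such as fast probabilistic consensus \cite{PB}, a node repeatedly asks a random sample of nodes for their opinions and compares the mean with a threshold. When identities are free, influence has to be tied to a scarce weight. A participant should then gain nothing by splitting its weight among several nodes, which is a Sybil attack. Participants should also gain nothing by merging, which centralizes the network.

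Let node $j$ have weight $m_j$ and opinion $s_j$, where $\sum_jm_j=1$. A voting scheme is a pair of functions $(f,g)$. Nodes $a_1,a_2,\ldots$ are drawn independently, node $j$ with probability proportional to $f(m_j)$. Greedy sampling stops at the first index $v$ by which $k$ distinct nodes have appeared. The mean opinion is
\begin{equation}\label{eq:eta}
\eta=\frac{\sum_{n\le v}g(m_{a_n})s_{a_n}}{\sum_{n\le v}g(m_{a_n})},
\end{equation}
and the voting power of $j$ is the coefficient of $s_j$ in $\E\eta$.

When the number of draws is fixed, the scheme $(id,1)$ is exactly fair \cite[Theorem 1]{MPCS}. Gutierrez, M\"uller and \v{S}ebek \cite{GMS} showed that this fails for greedy sampling. For $k=2$ they computed the gain from splitting, whose supremum is about $0.12$. For every fixed $k$ they proved that the gain vanishes as the largest weight tends to zero. Their definitions cover all schemes, but their results on fairness concern $(id,1)$. This leaves open whether another choice of $f$ and $g$ does better.

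We answer this question for large $k$, up to constant factors. Let $\sigma_k(f,g)$ and $\mu_k(f,g)$ be the suprema, over all finite networks, of the gains from splitting and from merging; see Definition \ref{def:gains}. There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:main}
\inf\{\sigma_k(f,g):\mu_k(f,g)\le\delta\}\asymp\frac{1}{k^2\delta\log(k\delta)}
\qquad\text{for } \frac Ck\le\delta\le c .
\end{equation}
The infimum is over all positive functions $f$ and $g$. They may depend on $k$, and no regularity is assumed. The lower bound is Theorem \ref{thm:lower}, and the matching construction is Theorem \ref{thm:upper}. For large $k$ these theorems have the following consequences.
\begin{enumerate}
\item Every scheme has $\max(\sigma_k,\mu_k)\ge c/k$. In this two-sided sense $(id,1)$ is optimal up to a constant factor.
\item If splitting never pays, or even if $\sigma_k\le c/(k^2\log k)$, then $\mu_k\ge c$. This incentive to centralize does not fade as $k$ grows.
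\item The gain from splitting, which has order $1/k$ for $(id,1)$, can nevertheless be reduced to $O(k^{-2})$ with $\mu_k=O(1/\log k)$.
\item Such a reduction requires non-proportional sampling. If $f=id$ on $(0,1/2]$, the right-hand side of \eqref{eq:main} becomes $1/(k\log(k\delta))$.
\end{enumerate}

Two effects produce \eqref{eq:main}. First, a participant who splits into very many nodes can make it likely that one of them ends the sample, and this is worth about one extra draw. A scheme can make that draw cheap by sampling very light nodes $G$ times more often and counting them $G$ times less. Second, \eqref{eq:eta} is a ratio, and votes of such unequal sizes bias it by about $G/k$. Hence $G$ cannot exceed order $k\delta$. The construction has to control the gain from splitting far more accurately than this bias. Its key ingredient is an exact monotonicity property of greedy sampling, Lemma \ref{lm:mono}.

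Greedy sampling is known in survey statistics as inverse sampling with unequal probabilities. It goes back to Sampford \cite{Sam} and Pathak \cite{Pat} that the unweighted mean is unbiased once the last draw is discarded. That rule is not of the form \eqref{eq:eta}, and our lower bound does not apply to it. Proposition \ref{prop:formula} extends the separation of the last draw to general $g$, with a leave-one-out threshold as in priority sampling \cite{DLT}. The embedding in continuous time is classical; see \cite{Hol}. The bias of the ratio was used in \cite[Theorem 2]{MPCS} to show that, with a fixed number of draws, no scheme with $f\equiv1$ is fair for all sample sizes. Splitting and merging have also been studied for block rewards \cite{CPR}, for power indices \cite{ABEP,GLT}, and for token voting \cite{BVBL}. Those models have no stopping rule. We know of no earlier lower bound that covers all schemes under greedy sampling.

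Section \ref{sec:prelim} contains the definitions, and Section \ref{sec:greedy} the general results on greedy sampling. We prove the lower bound in Section \ref{sec:lower} and construct the optimal schemes in Section \ref{sec:upper}. Section \ref{sec:questions} lists open questions. Two elementary estimates are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Main definitions}
Fix $k\ge3$. A \emph{network} is a finite family of at least $k$ positive weights with sum $1$. A \emph{voting scheme} is any pair $f,g:(0,1]\to(0,\infty)$, and we put $h=fg$. Multiplying $f$ or $g$ by a constant changes no voting power. We write $V(S)$ and $m(S)$ for the total voting power and the total weight of a set $S$ of nodes.

\begin{DEF}[Gains from splitting and merging]\label{def:gains}
A splitting replaces a node $i$ of a network by a finite set $S$ of nodes, called pieces, with $m(S)=m_i$. Let $\widehat V$ denote voting power in the new network. We set
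\[
\sigma_k(f,g)=\sup\big(\widehat V(S)-V(i)\big),\qquad
\mu_k(f,g)=\sup\big(V(i)-\widehat V(S)\big),
\]
where the suprema are over all networks, nodes and splittings.
\end{DEF}

A scheme that is robust to splitting in the sense of \cite{GMS} has $\sigma_k=0$. One that is robust to merging has $\mu_k=0$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $x\wedge y=\min(x,y)$ and $\|Z\|_2=(\E Z^2)^{1/2}$.

\subsection{Continuous time}
Write $f_j,g_j,h_j$ for the values of $f,g,h$ at $m_j$. Let the nodes be drawn at the points of independent Poisson processes with rates $f_j$. A draw of $j$ carries the \emph{vote} $g_j$, and $\bar g$ denotes any upper bound for the votes. The first draw of $j$, at time $\xi_j$, is its \emph{discovery}.

For a set $I$ of nodes, let $X_I(t)$ be the total vote of the draws from $I$ in $[0,t]$. Let $D_I(t)$ be the number of discoveries in $I$ during $[0,t]$, and let $\tau_n^I$ be the time of the $n$-th one. Put $H_I=\sum_{j\in I}h_j$, so that $\E X_I(t)=H_It$. We omit $I$ when it contains all nodes, and write $-j$ for the set of all nodes except $j$. The sample ends at time $T=\tau_k$ with the discovery of a node $J$, and
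\[
V(S)=\E\big[X_S(T)/X(T)\big].
\]
In Section \ref{sec:lower} we also need a limiting kind of node, called \emph{dust}, every draw of which counts as a new discovery. All other nodes are \emph{ordinary}.

We use the Mecke formula \cite[Theorem 4.1]{LP}: for a Poisson process $\Pi$ of rate $\alpha$ on $(0,\infty)$ and measurable $F\ge0$,
\[
\E\sum_{s\in\Pi}F(s,\Pi)=\alpha\int_0^\infty\E F(s,\Pi\cup\{s\})\,ds .
\]

\section{Greedy sampling with unequal votes}\label{sec:greedy}

In this section the rates and votes are arbitrary positive numbers. Dust is allowed unless stated otherwise. The contribution of the last draw to $V(S)$ is
\[
B(S)=\E\big[g_J/X(T);\,J\in S\big].
\]

\begin{PROP}\label{prop:formula}
Put $T_j=\tau_{k-1}^{-j}$ if $j$ is ordinary, and $T_j=\tau_{k-1}$ if $j$ is dust. Then
\begin{equation}\label{eq:formula}
V(j)=h_j\,\E\frac{T_j}{g_j+X(T_j)}+B(j).
\end{equation}
If $j$ is ordinary, then also
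\begin{align}
B(j)&=h_j\int_0^\infty e^{-f_jt}\,\E\frac{\one\{D_{-j}(t)=k-1\}}{g_j+X_{-j}(t)}\,dt,\label{eq:last}\\
V(j)&\le h_j\,\E\frac{T}{g_j+X(\tau_{k-1})}.\label{eq:crude}
\end{align}
\end{PROP}

\begin{proof}
Insert an extra draw of $j$ at time $s$. It belongs to the sample and is not its last draw exactly when $s<T_j$. The sample then ends at $T_j$. So the Mecke formula gives \eqref{eq:formula}. The inserted draw can belong to the sample only if $s\le T$, and the new sample cannot end before $\tau_{k-1}$. This gives \eqref{eq:crude}. Conditioning on $\xi_j$ gives \eqref{eq:last}.
\end{proof}

\begin{LM}\label{lm:back}
If $\tau=\tau_n^I$ is almost surely finite, then
\[
\E\frac{X(\tau-)}{\tau}\le H,\qquad \E\frac{\tau}{\bar g+X(\tau)}\le\frac1H .
\]
Moreover, $M=\sup_{t>0}Ht/(\bar g+X(t))$ satisfies $\E M^4\le C$.
\end{LM}

\begin{proof}
Fix $t_1$ and condition on the number of draws of each node up to $t_1$. The times of these draws are independent and uniform. Run time backwards by putting $t=t_1e^{-s}$. As $s$ increases, each draw is deleted at rate $1$. Let $x$ be the total vote of the remaining draws. Then $x/t$ is a martingale. The process $Z=t/(\bar g+x)$ has drift
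\[
Z\Big(-1+\sum\frac{y}{\bar g+x-y}\Big)\le0,
\]
where the sum is over the votes $y$ of the remaining draws.

On $\{\tau\le t_1\}$, stop when $D_I$ falls to $n-1$. At that moment $t=\tau$ and $x=X(\tau-)$. By optional stopping, the two expectations in the lemma, restricted to $\{\tau\le t_1\}$, are at most $\E X(t_1)/t_1=H$ and $\E[t_1/(\bar g+X(t_1))]$. By the Mecke formula,
\[
H\,\E\frac{t_1}{\bar g+X(t_1)}\le\sum_jh_j\E\frac{t_1}{g_j+X(t_1)}=\Prob(X(t_1)>0)\le1 .
\]
Now let $t_1\to\infty$. The bound on $M$ is proved in the Appendix.
\end{proof}

\begin{COR}\label{cor:bias}
Let $Y$ be the total vote of the first $k-1$ draws. For every set $S$,
\[
V(S)\le\frac{H_S}{H}\big(1+C\bar g\,\|1/Y\|_2\big)+B(S).
\]
If $g_j=\bar g$ for all $j\in S$, then $V(S)\le H_S/H+B(S)$.
\end{COR}

\begin{proof}
Since $X(T_j)\ge Y$, we have
\[
\frac{T_j}{g_j+X(T_j)}\le\frac{T_j}{\bar g+X(T_j)}+\frac{M(\bar g-g_j)}{HY}.
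\]
Apply \eqref{eq:formula}, Lemma \ref{lm:back} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{REM}\label{rem:id}
For $(id,1)$, applying the corollary to $S$ and to its complement gives $|V(S)-m(S)|\le1/k$. Hence $\sigma_k,\mu_k\le2/k$. This is also immediate from \cite{Sam,Pat}.
\end{REM}

Additional identities end the sample earlier. The next lemma shows that this does not increase the expectation in \eqref{eq:formula}, provided that $g_j$ is replaced by $\bar g$.

\begin{LM}\label{lm:mono}
Suppose that there is no dust and that $g_j>g_{j'}$ implies $f_j\ge f_{j'}$. Put $\phi(t)=t/(\bar g+X(t))$. If $I\subset I'$ and $2\le n\le|I|$, then
\[
\E\phi(\tau_n^{I'})\le\E\phi(\tau_n^I).
\]
\end{LM}

\begin{proof}
It suffices to treat $I'=I\cup\{\ell\}$ with $\ell\notin I$. Write $\xi=\xi_\ell$, $\tau'=\tau_{n-1}^I$ and $\tau=\tau_n^I$. Let $\kappa'$ and $\kappa$ be the votes of the nodes discovered at $\tau'$ and $\tau$. The time $\tau_n^{I'}$ equals $\tau$ if $\xi>\tau$, and $\max(\xi,\tau')$ otherwise.

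Condition on $\tau$, on the node discovered at $\tau$, and on the number of earlier draws of each node. Suppose that $\xi<\tau$. The earlier draws are independent and uniform on $(0,\tau)$. Run time backwards as in Lemma \ref{lm:back}, starting with $t=\tau$ and $x=X(\tau-)$, and consider
\[
Z=\frac{t}{\bar g+\kappa+x}.
\]
Its initial value is $\phi(\tau)$. Stop as soon as a node of $I'$ loses its only remaining draw. If this node is $\ell$, redefine the final value of $Z$ as $t/(\bar g+x)$, with $x$ taken just before the deletion. This value is $\phi(\xi)$.

An unmodified deletion of a vote $y$ multiplies $Z$ by at most $1+y/(\kappa+x)$. The modified deletion, which has rate at most $1$, multiplies $Z$ by $1+\kappa/(\bar g+x)\le1+\kappa/(\kappa+x)$. The drift of $Z$ is therefore at most
\[
Z\Big(-1+\frac{x}{\kappa+x}+\frac{\kappa}{\kappa+x}\Big)=0 .
\]
Optional stopping yields
\[
\E[\phi(\xi);\tau'<\xi<\tau]+\E\Big[\frac{\tau'}{\bar g+\kappa+X(\tau'-)};\,\xi<\tau'\Big]\le\E[\phi(\tau);\xi<\tau].
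\]

Replacing $\kappa$ by $\kappa'$ turns the fraction into $\phi(\tau')$. It remains to see that this does not increase the expectation. Condition on $\tau'$ and on all earlier draws, and let $U$ be the total rate of the nodes of $I$ not discovered before $\tau'$. The nodes discovered at $\tau'$ and $\tau$ are $j$ and $j'$, in this order, with probability $f_jf_{j'}/(U(U-f_j))$. For each pair, the node with the larger vote is thus at least as likely to come first as second. So $\kappa'$ is conditionally stochastically larger than $\kappa$, as required.
\end{proof}

Our last lemma bounds the time between two consecutive discoveries.

\begin{LM}\label{lm:spacing}
Let $b>0$ and $\omega(t)=b/(e^{bt}-1)$. Let $I$ be a set of ordinary nodes, at most $k/4$ of which have $f_j>b$. For $n\ge k/2$, the variable
\[
\Omega=\int_0^\infty\one\{D_I(t)=n\}\,\omega(t)\,dt
\]
satisfies $\|\Omega\|_2\le6/k$.
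\end{LM}

\begin{proof}
We may assume $|I|\ge n$. Condition on the set of the first $n$ nodes discovered in $I$ and on $t_1=\tau_{n+1}^I$, with $t_1=\infty$ if $|I|=n$. The discovery times of these nodes are independent exponential variables conditioned to be less than $t_1$. At least $k/4$ of the nodes have $f_j\le b$. For each of them, the conditional probability of $\xi_j\le s$ is
\[
\frac{1-e^{-f_js}}{1-e^{-f_jt_1}}=\exp\Big(-\int_s^{t_1}\frac{f_j\,dt}{e^{f_jt}-1}\Big)\le\exp\Big(-\int_s^{t_1}\omega(t)\,dt\Big),
\]
because $x/(e^{xt}-1)$ decreases in $x$. Hence $\Prob(\Omega>y)\le e^{-ky/4}$, and $\E\Omega^2\le32/k^2$.
\end{proof}

\section{Unfairness of all voting schemes}\label{sec:lower}

\begin{TM}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $1/k\le\delta\le\delta_0$, and let $(f,g)$ be a voting scheme with $\mu_k(f,g)\le\delta$. Then
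\[
\sigma_k(f,g)\ge\frac{c}{k^2\delta\log(2k\delta)}.
\]
If in addition $f=id$ on $(0,1/2]$, then $\sigma_k(f,g)\ge c/(k\log(2k\delta))$.
\end{TM}

Both bounds are trivial if $\sigma_k>\delta$. Until the end of the proof we therefore assume $\sigma_k,\mu_k\le\delta$. We take $\delta_0$ sufficiently small, which also makes $k$ large.

\subsection{What approximate fairness forces}
Put $x_\ell=1/\ell!$. Consider a \emph{group} of $n$ nodes of rational weight $m$, with $w=nm<1$. For large $\ell$ we can complete it to a network with $(1-w)/x_\ell\ge k$ \emph{small} nodes of weight $x_\ell$. Merging the group and then splitting it into small nodes gives it voting power exactly $w$, by symmetry. Hence
\begin{equation}\label{eq:group}
|V(\text{group})-w|\le2\delta .
\end{equation}

\begin{LM}\label{lm:dust}
After multiplying $f$ and $g$ by constants, we have $f(x_\ell)/x_\ell\to1$ and $g(x_\ell)\to1$ along a subsequence.
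\end{LM}

\begin{proof}
Pass to a subsequence along which $f(x_\ell)/x_\ell\to\rho$ and $g(x_\ell)\to\gamma$ in $[0,\infty]$. Fix a group with $w=1/2$ and $n\ge k$. If $\rho=\infty$, the sample misses the group with probability tending to $1$. If $\rho=0$, it misses the small nodes with probability tending to $1$. Both contradict \eqref{eq:group}, so $0<\rho<\infty$.

Next take $w=1/2$ and $m=x_{\ell'}$, for a fixed large $\ell'$ in the subsequence. For large $\ell$ the two halves of the network have total rates within a factor $2$. Both therefore appear among the first $k$ draws with probability at least $0.9$. The number of draws in the sample is tight as $\ell\to\infty$. So the power of the group is asymptotically at least $0.9$ if $\gamma=0$, and at most $0.1$ if $\gamma=\infty$. Again both contradict \eqref{eq:group}.
\end{proof}

We fix this normalization and this subsequence. It leaves $f$ unchanged if $f=id$ on $(0,1/2]$. Suppose that a rational mass $d$ is divided into small nodes. The probability of a repetition among their first $k$ draws tends to $0$. By bounded convergence, the voting powers converge to those of the system in which these nodes are replaced by dust with rate $d$ and vote $1$. We call this \emph{dust of mass $d$}. Thus \eqref{eq:group} holds for a group that faces dust. Likewise, $\sigma_k$ bounds the gain from splitting into dust in any system made of dust and nodes of rational weights.

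\begin{PROP}\label{prop:rigid}
There is an absolute constant $m_0\in(0,1/100]$ such that every rational $m\in(0,m_0]$ satisfies
\[
g(m)\le Ck\delta,\qquad h(m)\le(1+C\delta)m .
\]
If also $m\ge1/(2k)$, then $h(m)\ge m/6$.
\end{PROP}

\begin{proof}
Write $f=f(m)$, $g=g(m)$ and $\beta=h(m)/m$. Let $V$ be the power of a group of total weight $w=nm$ that faces dust of mass $d=1-w$. Then $|V-w|\le2\delta$ and $H=1+(\beta-1)w$. We can place $w$ in any closed subinterval of $(0,1)$ of length $m_0$. Note that $\E T\le k/d$.

For the last assertion take $w\in[1/5,1/4]$. Then $n\le k/2$, so the sample contains at least $k/2$ draws of dust. By Wald's identity,
\[
1/6\le V\le\beta w\,\E T/(k/2)\le\beta .
\]
For the first two assertions we distinguish three cases.

\emph{Case $g\le1$.} Only the bound on $\beta$ needs proof, and we may assume $\beta\ge1$. Consider one group with $w\in[1/10,1/8]$ and one with $w\in[0.5,0.51]$. Either the first has $n\le k/2$ or the second has $n\ge2k$. In the former situation $B(\text{dust})\le2/k$. In the latter, the undiscovered nodes of the group have total rate at least $nf/2$ until time $T$. So $J$ is dust with probability at most $2/(nf)$. As $X(T)\ge kg$, we get $B(\text{dust})\le2/(k\beta w)\le4/k$. In either situation, Corollary \ref{cor:bias} with $\bar g=1$ gives $d-2\delta\le d/H+4/k$. Hence $\beta\le1+C\delta$.

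\emph{Case $g\ge100k$.} We show that this case cannot occur. Whenever the group is sampled, its share of the votes is at least $0.99$. It is missed with probability $(1+y)^{-k}$, where $y=fw/(md)$. Thus
\[
|(1+y)^{-k}-d|\le0.02 .
\]
Let $y_1$ and $y_2$ correspond to $w\in[0.49,0.5]$ and $w\in[0.8,0.81]$. Then $(1+y_1)^{-k}\in[0.48,0.53]$, which implies $y_1\le1/4$. It follows that $1+y_2\ge1+4y_1\ge(1+y_1)^3$. This gives the contradiction $0.17\le(1+y_2)^{-k}\le0.53^3<0.15$.

\emph{Case $1<g<100k$.} We first prove that, for every admissible $d\in[6\delta,1/2]$,
\begin{equation}\label{eq:betaup}
\beta\le1+C(dg/k+\delta/d).
\end{equation}
Assume $\beta\ge1$. The number $Z$ of group draws among the first $k-1$ draws is binomial. Its success probability $\pi$ satisfies $1/\pi=1+dg/(\beta w)\le1+2dg$. We have $Y\ge\max(k-1,gZ)\ge cg(Z+2)$ and
\[
\E\frac1{(Z+2)^2}\le\E\frac1{(Z+1)(Z+2)}\le\frac1{(k\pi)^2}.
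\]
Apply Corollary \ref{cor:bias} to the dust, with $\bar g=g$ and $B(\text{dust})\le1/k$. It gives
\[
d-3\delta\le\frac dH\Big(1+C\,\frac{1+dg}{k}\Big),
\]
and \eqref{eq:betaup} follows.

Now take $w\in[0.5,0.51]$. By \eqref{eq:betaup} we have $\beta\le C$. Put $\tau=\tau_{k-1}$ and $W=X(\tau)\ge k-1$. Since $\E(T-\tau)\le1/d$, formulas \eqref{eq:crude} and \eqref{eq:formula} give
\[
\frac{V}{\beta w}\le\E\frac{\tau}{g+W}+\frac3k,\qquad \frac{1-V}{d}\ge\E\frac{\tau}{1+W}.
\]
Consequently
\[
\frac{1-4\delta}{\beta}\le1+C\delta-(g-1)\,\E\frac{\tau}{(1+W)(g+W)} .
\]
The total rate of draws is at most $H\le C$, and $\E W=H\E\tau\le Ck$. By Markov's inequality, $\tau\ge ck$ and $W\le Ck$ hold together with probability at least $1/2$. The last expectation is therefore at least $c/k$. Using $1/(1+x)\ge1-x$ for $x>-1$, we obtain
\begin{equation}\label{eq:betalow}
\beta\ge1+cg/k-C\delta .
\end{equation}
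The constants so far do not depend on $m_0$. Compare \eqref{eq:betalow} with \eqref{eq:betaup} for some $d\in[m_0,2m_0]$. If $m_0$ is small enough, this gives $g/k\le C\delta$. Then \eqref{eq:betaup} gives $\beta\le1+C\delta$.
\end{proof}

\subsection{The attack}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Gamma$ be a positive integer that bounds $g$ on the rationals in $(0,m_0]$. By Proposition \ref{prop:rigid} we can take $\Gamma\le Ck\delta$, and we can take $\Gamma=2$ if $f=id$ on $(0,1/2]$. So it suffices to prove $\sigma_k\ge c/(k\Gamma\log(2k\delta))$.

Let $c_1\le m_0$ be a small absolute constant, to be fixed below. Put
\[
\nu=\lfloor c_1/\delta\rfloor,\qquad L=\lceil2\log(80k/\nu)\rceil,\qquad t_0=12k\Gamma L,\qquad q=\frac{\nu}{10t_0}.
\]
For small $\delta_0$ we have $4\le\nu\le k/2$, $q\le m_0$ and $2/k\le m_0$. Take a rational $u\in(0,q/10]$. The system consists of an attacker $i$ of weight $q$, background dust of mass $u$, and $k-\nu$ \emph{regular} nodes of weight $a=(1-q-u)/(k-\nu)\in[1/(2k),2/k]$. By Proposition \ref{prop:rigid},
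\[
f(a)\ge\frac{a}{6\Gamma}\ge\frac L{t_0},\qquad H_0:=(k-\nu)h(a)\in[1/12,2].
\]
Below, $o(1)$ refers to $u\to0$.

\emph{Before the splitting.} There are fewer than $k$ ordinary nodes, so $T\to\infty$ in probability. Doob's inequality for the backward martingale $X_I(t)/t$ gives, for every $I$ and $u$,
\[
\E\sup_{t\ge t_1}\big(X_I(t)/t-H_I\big)^2\le4\Gamma H_I/t_1 .
\]
Hence
\begin{equation}\label{eq:before}
V(i)=\frac{h(q)}{h(q)+H_0}+o(1)\le(1+C\delta)\frac{q}{q+H_0}+o(1).
\end{equation}

\emph{After the splitting.} The attacker becomes dust $S$ of mass $q$. Now $H=H_0+q+u\in[1/12,3]$. Let $\zeta_n$ be the time of the $n$-th draw of dust of either kind. The time $\tau=\tau_{k-1}$ is at least $\zeta_{\nu-1}$, so $\E[1/\tau]\le(q+u)/(\nu-2)\le1/t_0$. By Lemma \ref{lm:back},
\[
\E\frac{1+X(\tau)}{\tau}\le H+\frac{1+\Gamma}{t_0}\le H+\frac1k .
\]
Jensen's inequality and \eqref{eq:formula} give
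\begin{equation}\label{eq:after}
\widehat V(S)\ge(1-12\delta)\frac qH+B(S).
\end{equation}
To bound $B(S)$ from below we exclude five events.
\begin{enumerate}
\item $\zeta_\nu\le t_0$. This has probability at most $(q+u)t_0/\nu\le0.11$.
\item More than $\nu$ regular nodes are undiscovered at time $t_0$. This has probability at most $ke^{-L}/\nu\le1/80$.
\item $X(\zeta_{2\nu})>16\nu H/q$. By Wald's identity this has probability at most $1/8$.
\item $J$ is the background dust. This has probability at most $u/q\le0.1$.
\item $T>t_0$ and $J$ is regular. This has probability
\[
\sum_{j\text{ regular}}\int_{t_0}^\infty f(a)e^{-f(a)t}\,\Prob(D_{-j}(t)=k-1)\,dt\le\frac{ke^{-L/2}}{t_0q}\le\frac18 .
\]
Here we used $ye^{-y}\le e^{-y/2}$ with $y=f(a)t_0$, and the fact that $D_{-j}$ stays at any level for a mean time of at most $1/q$.
\end{enumerate}
These probabilities sum to less than $1/2$. Outside the five events we have $t_0<\zeta_\nu\le T\le\zeta_{2\nu}$, the last draw belongs to $S$, and $X(T)\le16\nu H/q$. Therefore $B(S)\ge q/(32\nu H)$. With \eqref{eq:before} and \eqref{eq:after} we obtain
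\[
\sigma_k\ge\frac qH\Big(\frac1{32\nu}-C\delta\Big)-o(1),
\]
where $C$ does not depend on $c_1$. Choose $c_1\le1/(64C)$ and let $u\to0$. Then $\sigma_k\ge q/(192\nu)=1/(1920t_0)$. Since $L\le C\log(2k\delta)$, the theorem follows.
\end{proof}

\begin{COR}
For all sufficiently large $k$, every voting scheme has $\max(\sigma_k,\mu_k)\ge c/k$, and every voting scheme with $\sigma_k\le c/(k^2\log k)$ has $\mu_k\ge c$. Moreover, $\sigma_k(id,1)\asymp1/k$.
\end{COR}

\begin{proof}
Apply Theorem \ref{thm:lower} with $\delta=1/k$, $\delta=\delta_0$ and $\delta=2/k$, respectively. For the last claim use Remark \ref{rem:id}.
\end{proof}

\section{Optimal voting schemes}\label{sec:upper}

The schemes have two parameters, $G\ge1$ and $\lambda\in(0,1/4]$. Put $b=4/k$ and
\[
\gamma(m)=\max\Big\{\frac1G,\frac{m\wedge b}{b}\Big\},\quad
\theta(m)=\frac{m}{m+b},\quad
\chi(m)=\begin{cases}0,&m\le1/2,\\ \lambda/(1-m),&1/2<m\le1-\lambda,\\ K,&m>1-\lambda,\end{cases}
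\]
where $K\ge1$ is large. We define
\begin{equation}\label{eq:scheme}
f(m)=\frac{m}{\gamma(m)}+\chi(m),\qquad g(m)=\gamma(m)\big(1+\lambda\theta(m)\big).
\end{equation}
Thus $f(m)$ equals $Gm$ on $(0,b/G]$, equals $b$ on $[b/G,b]$, and equals $m$ on $[b,1/2]$. Because of the flat part, nodes of weight at least $b/G$ are unlikely to end the sample. Lighter nodes may end it, but their votes are small. The factor $1+\lambda\theta$ charges a small fee for each new identity. The term $\chi$ keeps this fee effective for a node that holds most of the weight. If $G=1$, then $f=id$ on $(0,1/2]$.

\begin{TM}\label{thm:upper}
There are absolute constants $A,C$ with the following property. Let $G\ge1$ and $AG/k\le\lambda\le1/4$, and let $K$ be sufficiently large in terms of $k$. Under the scheme \eqref{eq:scheme}, every set $S$ of nodes in every network satisfies $|V(S)-m(S)|\le C\lambda$. Moreover,
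\[
\mu_k(f,g)\le2C\lambda,\qquad \sigma_k(f,g)\le\frac{C}{kG\log(k\lambda)} .
\]
\end{TM}

The proof uses the following elementary inequalities, which are verified in the Appendix.

\begin{LM}\label{lm:elem}
Let $k\ge8$. Split a node $i$ of weight $p\le1-\lambda$ into a set $S$ of pieces, the heaviest of which has weight $m_*$. Put
\[
Q_j=\frac{(m_j\wedge b)\big((p-m_j)\wedge b\big)}{b},\quad Q=\sum_{j\in S}Q_j,\quad \Delta=h_i-H_S,\quad \varepsilon=\chi(p)-\chi(m_*).
\]
Then
\[
\Delta\ge\varepsilon\ge0,\quad (1-p)\Delta\ge\frac{\lambda Q}{32},\quad \sum_{j\in S}h_j(g_i-g_j)\le12Q,\quad \sum_{j\in S}f_j\ge f_i-\varepsilon .
\]
\end{LM}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We take $A$ large; the constants $c,C$ below do not depend on it. Both $f$ and $g$ are nondecreasing, and $1/G\le g\le\bar g:=1+\lambda$. For $m\le1-\lambda$ we have $m\le h(m)\le4m$. Only nodes of weight greater than $b$ have $f_j>b$, and there are at most $k/4$ of them. So Lemmas \ref{lm:mono} and \ref{lm:spacing} apply.

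Suppose first that some node has weight greater than $1-\lambda$. Its rate is at least $K$, while the other nodes have total rate at most $G\le k$. As $K\to\infty$, we have $H\to\infty$ and $X(T)\to\infty$ in probability, uniformly over such networks. By Corollary \ref{cor:bias} we can choose $K$ so that the other nodes have total power at most $k^{-3}$. Then $|V(S)-m(S)|\le\lambda+k^{-3}$ for all $S$, and no splitting of any node gains more than $k^{-3}$. From now on all weights are at most $1-\lambda$.

Corollary \ref{cor:bias}, applied to $S$ and to its complement, gives $|V(S)-H_S/H|\le CG/k$. To compare $H_S/H$ with $m(S)$ we may pass to the complement, and so assume that $S$ contains no weight above $1/2$. Let $\chi^*$ be the value of $\chi$ at the largest weight in the network. Then
\[
m(S)\le H_S\le(1+\lambda)m(S),\qquad 1\le H\le(1+\lambda)(1+\chi^*),\qquad m(S)\chi^*\le\lambda .
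\]
Hence $|H_S/H-m(S)|\le2\lambda$. This proves the first assertion and the bound on $\mu_k$.

It remains to bound the gain from a splitting, for which we use the notation of Lemma \ref{lm:elem}. Let $O$ be the set of nodes other than $i$, and put
\[
\tau=\tau_{k-1}^O,\qquad L=\tfrac14\log(k\lambda),\qquad t_0=L/b .
\]
Quantities with index $i$ refer to the old network, and all others to the new one. Let $M_I$ be the variable $M$ of Lemma \ref{lm:back} for the nodes of $I$ alone. If $D_I(t)\ge k-2$, then
\begin{equation}\label{eq:X}
X_I(t)\ge\frac{k}{2G}\ge\bar g,\qquad\text{and}\qquad \frac{t}{X_I(t)}\le4M_I\ \text{ if }m(I)\ge\tfrac12 .
\end{equation}
The function $\omega$ of Lemma \ref{lm:spacing} satisfies
\begin{equation}\label{eq:omega}
1/t\le e^L\omega(t)\ \text{ for }t\le t_0,\qquad xe^{-xt}\le\omega(t)\ \text{ for }x\ge b .
\end{equation}
For $W\ge k/(2G)$, Lemma \ref{lm:elem} and $G/k\le\lambda/A$ give
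\begin{equation}\label{eq:key}
\frac{h_i}{g_i+W}-\sum_{j\in S}\frac{h_j}{g_j+W}
=\frac1{g_i+W}\Big(\Delta-\sum_{j\in S}\frac{h_j(g_i-g_j)}{g_j+W}\Big)\ge\frac{\Delta}{4W}.
\end{equation}

The time $\tau$ is independent of the draws of $i$ and of $S$. By \eqref{eq:formula} and the Mecke formula,
\begin{equation}\label{eq:decomp}
\widehat V(S)-V(i)=(U_S-U_i)+\sum_{j\in S}E_j+B(S)-B(i),
\end{equation}
where, for $I=S$ or $I=\{i\}$,
\[
U_I=\E\frac{X_I(\tau)}{X_I(\tau)+X_O(\tau)},\qquad
E_j=h_j\,\E\Big[\frac{T_j}{g_j+X(T_j)}-\frac{\tau}{g_j+X(\tau)}\Big].
\]

\emph{Step 1: the fee.} For $u\in[0,1]$, draw $i$ at rate $uf_i$ and each $j\in S$ at rate $(1-u)f_j$. Let $W$ be the total vote of these nodes and of $O$ at time $\tau$. Then $1-\E[X_O(\tau)/W]$ moves from $U_S$ to $U_i$ as $u$ goes from $0$ to $1$. Differentiating the Poisson probabilities shows that its derivative is
\[
\E\Big[\frac{\tau X_O(\tau)}{W}\Big(\frac{h_i}{g_i+W}-\sum_{j\in S}\frac{h_j}{g_j+W}\Big)\Big]\ge\frac\Delta4\,\E\frac{\tau X_O(\tau)}{W^2},
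\]
where we used \eqref{eq:key}. We have $X_O(\tau-)\ge\bar g$. So Lemma \ref{lm:back}, applied to $O$, gives
\[
\E[W/\tau]\le2H_O+h_i\le8,\qquad \E[\tau/X_O(\tau)]\le2/(1-p).
\]
By Markov's inequality, $W\le32\tau$ and $X_O(\tau)\ge(1-p)\tau/8$ hold together with probability at least $1/2$. Therefore
\begin{equation}\label{eq:s1}
U_S-U_i\le-c(1-p)\Delta .
\end{equation}

\emph{Step 2: the earlier end of the sample.} We have $T_j\le\tau$ and
\[
\frac{t}{g_j+X(t)}=\phi(t)+\frac{(\bar g-g_j)\,t}{(g_j+X(t))(\bar g+X(t))}.
\]
Lemma \ref{lm:mono} gives $\E\phi(T_j)\le\E\phi(\tau)$. The definition of $g$ gives $h_j(\bar g-g_j)\le C(m_j\wedge b)$. Hence
\[
E_j\le C(m_j\wedge b)R_j,\qquad R_j:=\E\big[T_j/X(T_j)^2;\,T_j<\tau\big].
\]
By \eqref{eq:X}, $R_j\le CG/k$. So $E_j\le CGQ_j/k$ if $p-m_j\ge b$.

Suppose that $p-m_j<b$. The event $T_j>t_0$ contributes at most $C/t_0$ to $R_j$. If $T_j<\tau$, then $\xi_\ell\le T_j$ for some piece $\ell\ne j$. Fix $\ell$, and let $I$ consist of all nodes except $j$ and $\ell$. On $\{\xi_\ell\le T_j\}$, either $T_j=\tau_{k-2}^I>\xi_\ell$, or $T_j=\xi_\ell$ and $D_I(\xi_\ell)=k-2$. In both cases $T_j/X(T_j)^2\le16M_{-\ell}^2/T_j$. The variable $\xi_\ell$ is independent of the other nodes and has density at most $f_\ell$. So the event $\{\xi_\ell\le T_j\le t_0\}$ contributes at most
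\[
16f_\ell\,\E\Big[M_{-\ell}^2\Big(1+\int_0^{t_0}\one\{D_I(t)=k-2\}\frac{dt}t\Big)\Big]\le Cf_\ell\Big(1+\frac{e^L}k\Big)\le Cf_\ell .
\]
Here we used \eqref{eq:omega}, Lemmas \ref{lm:back} and \ref{lm:spacing}, and the Cauchy--Schwarz inequality. Since $f_\ell\le Gm_\ell$, we obtain $R_j\le CG(p-m_j)+Cb/L$.

If two pieces satisfy $p-m_j<b$, then $p<2b$. So the sum of $m_j\wedge b$ over all such pieces is at most $2b$. As $G\le k$, we conclude that
\begin{equation}\label{eq:s2}
\sum_{j\in S}E_j\le C\frac GkQ+\frac{C}{kGL}.
\end{equation}

\emph{Step 3: the first draw from $S$ ends the sample.} Write $B(j)=B^0(j)+B^1(j)$, where $B^0(j)$ is the part of \eqref{eq:last} in which no other piece has been discovered by time $t$. By \eqref{eq:key} and Lemma \ref{lm:elem},
\[
\sum_{j\in S}B^0(j)\le h_i\int_0^\infty e^{-(f_i-\varepsilon)t}\,\E\frac{\one\{D_O(t)=k-1\}}{g_i+X_O(t)}\,dt .
\]
If $\varepsilon=0$, the right-hand side is $B(i)$. Otherwise $f_i-\varepsilon\ge p>1/2$. In that case $e^{-(f_i-\varepsilon)t}\le e^{-f_it}+\varepsilon te^{-t/2}$, and Markov's inequality gives $\Prob(D_O(t)=k-1)\le G(1-p)t/(k-1)$. Since $\varepsilon\le\Delta$, in both cases
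\begin{equation}\label{eq:s3}
\sum_{j\in S}B^0(j)-B(i)\le C\frac Gk(1-p)\Delta .
\end{equation}

\emph{Step 4: pieces with $m_j\ge b/G$.} Such a piece has $f_j\ge b$ and $g_j\le2(m_j\wedge b)/b$. We claim that
\begin{equation}\label{eq:s4}
B^1(j)\le C\frac GkQ_j .
\end{equation}
By \eqref{eq:last}, \eqref{eq:X}, \eqref{eq:omega} and Lemma \ref{lm:spacing}, we have $B(j)\le Cg_jG/k^2$. This proves \eqref{eq:s4} if $p-m_j\ge b$. If $p-m_j<b$, a union bound over the other pieces gives
\[
B^1(j)\le g_j\sum_{\ell\in S\setminus\{j\}}f_\ell\;\E\int_0^\infty\one\{D_I(t)=k-2\}\,\frac{tf_je^{-f_jt}}{X_I(t)}\,dt ,
\]
where again $I$ consists of all nodes except $j$ and $\ell$. If $m_j\le1/4$, then $m(I)\ge1/2$, and the fraction is at most $4M_I\omega(t)$. If $m_j>1/4$, then $f_j/2\ge1/8\ge b$, and the fraction is at most $C(f_j/2)e^{-f_jt/2}\le C\omega(t)$. In both cases the expectation is at most $C/k$. So $B^1(j)\le Cg_jG(p-m_j)/k$, which proves \eqref{eq:s4}.

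\emph{Step 5: pieces with $m_j<b/G$.} Let $S_0$ be the set of these pieces. Their votes are at most $2/G$. So the event $T>t_0$ contributes at most $8\E M/(Gt_0)\le C/(kGL)$ to $B(S_0)$. For $j\in S_0$, the range $t\le t_0$ contributes at most $Cm_je^L/k$ to \eqref{eq:last}, by \eqref{eq:X}, \eqref{eq:omega} and Lemma \ref{lm:spacing}.

We now sum these bounds. Fix a heaviest piece of $S$. If it lies in $S_0$, then $m_*e^L/k\le4/(kGL)$, because $Le^L\le k$. Let $s$ be the total weight of the other pieces in $S_0$. Each of them has $p-m_j\ge p/2\ge s/2$, so $Q\ge s(s\wedge b)/(2b)$. If $s\ge be^{-2L}$, then
\[
se^L/k\le2Qe^{3L}/k=2\lambda e^{-L}Q .
\]
If $s<be^{-2L}$, then $se^L/k\le4e^{-L}/k^2\le4/(kGL)$. Altogether,
\begin{equation}\label{eq:s5}
B(S_0)\le C\lambda e^{-L}Q+\frac{C}{kGL}.
\end{equation}

Inserting \eqref{eq:s1}--\eqref{eq:s5} into \eqref{eq:decomp} gives
\[
\widehat V(S)-V(i)\le-\Big(c-C\frac Gk\Big)(1-p)\Delta+C\Big(\frac Gk+\lambda e^{-L}\Big)Q+\frac{C}{kGL}.
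\]
We have $(1-p)\Delta\ge\lambda Q/32$, $G/k\le\lambda/A$ and $e^{-L}\le A^{-1/4}$. For large $A$ the first two terms therefore have a nonpositive sum. This proves the bound on $\sigma_k$.
\end{proof}

\begin{COR}
There are absolute constants $c,C>0$ such that \eqref{eq:main} holds for $C/k\le\delta\le c$. In the same range, the infimum restricted to schemes with $f=id$ on $(0,1/2]$ has order $1/(k\log(k\delta))$.
\end{COR}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. For the upper bounds, apply Theorem \ref{thm:upper} with $\lambda$ a small constant multiple of $\delta$. Take $G=k\lambda/A$ for the first statement and $G=1$ for the second.
\end{proof}

\section{Open questions}\label{sec:questions}

We have not optimized the constants, and Theorems \ref{thm:lower} and \ref{thm:upper} say nothing about a particular small sample size.

\begin{QUE}
What is the trade-off for $k=20$, the value used in most simulations of \cite{GMS}? Does $k\inf_{f,g}\max(\sigma_k,\mu_k)$ converge as $k\to\infty$?
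\end{QUE}

The network used in the attack has fewer than $k$ nodes of appreciable weight. It is far from the Zipf laws considered in \cite{GMS}.

\begin{QUE}
What replaces \eqref{eq:main} if the nodes other than the attacker must follow a Zipf law with a given parameter?
\end{QUE}

\section{Appendix}

\subsection{The moment bound in Lemma \ref{lm:back}}
Rescale votes and time so that $\bar g=H=1$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $\E e^{-X(t)}\le e^{-t/2}$. Hence $\Prob(X(t)\le t/4)\le e^{-t/4}$. If $M>x\ge8$, then $X(t)<t/8$ for some $t>x$. The integer $n=\lfloor t\rfloor>x-1$ then satisfies $X(n)\le n/4$. Summing over $n$ gives $\Prob(M>x)\le Ce^{-x/4}$, and so $\E M^4\le C$. \qed

\subsection{Proof of Lemma \ref{lm:elem}}
Let $j_*$ be a heaviest piece. Every other piece has weight at most $p/2$, so $\chi$ vanishes on it. Since $\gamma$ is nondecreasing, $\sum_jm_j/\gamma(m_j)\ge p/\gamma(p)$. This gives the last inequality of the lemma.

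Put $Q'=b^{-1}(p\wedge b)\sum_{j\ne j_*}(m_j\wedge b)$. Both $Q_{j_*}$ and $\sum_{j\ne j_*}Q_j$ are at most $Q'$, so $Q\le2Q'$. Put also
\[
P_j=m_j\big(\theta(p)-\theta(m_j)\big)=\frac{bm_j}{m_j+b}\cdot\frac{p-m_j}{p+b}.
\]
Then $0\le P_j\le Q_j$ for all $j$, and $P_j\ge(m_j\wedge b)(p\wedge b)/(8b)$ for $j\ne j_*$. Since $h(m)=(m+\chi(m))(1+\lambda\theta(m))$, with $\chi$ and $\theta$ nondecreasing,
\[
\Delta\ge\lambda\sum_jP_j+\varepsilon\ge\frac{\lambda Q'}{8}+\varepsilon .
\]
This proves the first inequality, and also the second if $p\le1/2$. If $p>1/2$, then $(1-p)\varepsilon$ equals $\lambda$ when $m_*\le1/2$, and $\lambda(p-m_*)/(1-m_*)$ otherwise. In both cases it is at least $\lambda(p-m_*)\ge\lambda Q'$, and the second inequality follows.

Finally, $\gamma(p)-\gamma(m_j)$ is at most $((p-m_j)\wedge b)/b$, and it vanishes if $m_j\ge b$. Therefore
\[
m_j(g_i-g_j)\le2m_j\big(\gamma(p)-\gamma(m_j)\big)+P_j\le3Q_j .
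\]
As $h_j\le4m_j$, the third inequality follows. \qed

\end{document}
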